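# Loops Set the Price of Truthfulness: Veto Aggregation for Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective methods such as the Multiple Gradient Descent Algorithm (MGDA) appeal to federated learning because their updates harm no client. The clients, however, supply the gradients and can profit from distorting them. We study bounded aggregation rules, without payments, that are non-conflicting and *truthful*: no client can enlarge its first-order decrease by a false report.

For dense problems with at least two objectives and two variables, we prove two rigidity results. If objectives outnumber variables, every such rule is almost everywhere a multiple of an averaged *veto rule*, which draws a random direction and follows it only if nobody objects. In any dimension, the Gaussian veto rule is, up to scale and on nonzero reports, the only rotation-equivariant one.

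We then determine the cost of truthfulness for every variable dependency structure, allowing clients to abstain. For gradients of norm at most one and MGDA norm at least $\varepsilon$, the best guaranteed progress is $\Theta(\varepsilon^h)$, with constants depending on the structure. The integer $h$ is defined by partitions of the variables and equals one exactly when there is no loop. For dense problems we also determine the best exponent, within an additive one, when lies may pay by a bounded factor.

## 1 Introduction

Multi-objective optimization seeks parameters that serve several objectives at once. In many applications the objectives belong to different parties. In federated learning, for example, each client has its own loss, and the server learns about that loss only from what the client reports.

A standard tool is MGDA (Mukai, 1980; Fliege & Svaiter, 2000; Désidéri, 2012), which combines the gradients into a direction that conflicts with none of them. The paper introducing RP-MGDA [RP] showed that it matters which objective depends on which variable. It merges variables that lie on a loop of the dependency structure and treats the remaining blocks separately. Its main scenario is personalized federated learning.

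However, these methods take the reported gradients at face value. A client can often obtain a better update by claiming more conflict than it has. This raises the question of whether common descent can be made immune to such reports, and at what cost.

In this paper we answer that question for first-order gains and bounded rules without payments. The answer is governed by the loops of [RP]. Our contributions are as follows:

- In §4.1, we characterize truthful non-conflicting rules for dense problems, when objectives outnumber variables or the rule is rotation-equivariant. They are veto rules (Theorem 1).
- In §4.2 and §4.3, we define the *loop width* $h$ of a dependency structure. When clients may abstain, the optimal truthful progress is $\Theta(\varepsilon^h)$, against $\varepsilon$ for MGDA (Theorem 2). One rule attains the optimal exponent on every structure.
- In §4.3, we derive matching bounds on the number of rounds for short-step descent methods that are truthful on linear objectives, even methods with memory (Corollary 1).
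- Also in §4.3, we show for dense problems that tolerating a factor $e^{\beta-1}/\beta$ of profit from lying lowers the best exponent to between $\beta h$ and $\beta h+1-\beta$ (Theorem 3).

## 2 Background

### 2.1 Multi-Objective Optimization and Variable Structure

There are $m$ objectives $f_1,\dots,f_m$, one per client, and $n$ scalar variables. Objective $i$ depends only on a nonempty set $N_i\subseteq[n]$, so its gradient lies in the coordinate subspace $\mathbb R^{N_i}$. The structure is *dense* if every $N_i=[n]$.

A *loop* is a cycle in the bipartite graph joining objectives to their variables. Cycles of length four are the "dense blocks" of [RP]. The *refined partition* is obtained by merging the variables of a loop, repeatedly, until no loop remains.

Norms are Euclidean. The letters $c,K$ denote positive constants that may depend on the structure and may change from line to line.

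### 2.2 Pareto Stationarity and MGDA

A *profile* is a tuple $g=(g_1,\dots,g_m)$ of reports $g_i\in\mathbb R^{N_i}$. A client that reports zero *abstains*, and the others *participate*. The cone of non-conflicting directions is
$$C(g)=\{d:\langle g_i,d\rangle\ge0\text{ for all }i\}.$$

Let $\gamma(g)$ be the least norm in the convex hull of the participants' reports, with $\gamma(0)=0$. This is the usual measure of Pareto stationarity. When it is positive,
$$\gamma(g)=\max_{\|d\|\le1}\ \min_{i:\,g_i\ne0}\langle g_i,d\rangle,$$
and the maximizer is the unit MGDA direction, that is, the normalized min-norm point.

### 2.3 Aggregators and Incentives

An *aggregator* is a Borel map $A$ from profiles to the unit ball of $\mathbb R^n$. The update is $w\leftarrow w-\eta A(g)$, and the *gain* of client $i$ is $u_i(g)=\langle g_i,A(g)\rangle$. Randomized rules are included by taking their expected direction.

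**Definition 1** (Truthfulness). *An aggregator is* non-conflicting *if $A(g)\in C(g)$ for all $g$. It is* $\rho$-truthful *if*
$$\langle g_i,A(g_i',g_{-i})\rangle\le\rho\,u_i(g)\qquad\text{for all }i,\ g,\ g_i'\in\mathbb R^{N_i},$$
*and* truthful *if this holds with $\rho=1$.*

**Definition 2** (Guaranteed progress). *For $0<\varepsilon\le1$,*
$$\Phi_A(\varepsilon)=\inf\Big\{\sum_iu_i(g):\ \|g_i\|\le1\text{ for all }i,\ \gamma(g)\ge\varepsilon\Big\}.$$

Every aggregator has $\Phi_A(\varepsilon)\le\varepsilon$, as a single participant of norm $\varepsilon$ shows. The unit MGDA direction attains equality.

We will use the standard *envelope property*. For a truthful rule, $u_i(\cdot,g_{-i})$ is a maximum of linear functions. Hence it is convex and 1-Lipschitz, and $A(g)$, restricted to $N_i$, is a subgradient.

## 3 Manipulation of MGDA and Remediation

### 3.1 Related Works

Hu & Yu (2025) develop the use of variable sparsity further. Hu, Ho & Yu (2026) prove the $O(1/\sqrt t)$ stationarity rate for all non-conflicting directions in the convex hull of the gradients. Neither analysis concerns strategic reports. Hu et al. (2022) normalize gradients to resist inflated losses, and Chen & Wang (2026) design truthful incentives for distributed stochastic gradient descent.

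The closest results come from economics. Incentives for first-order gains go back to the planning procedures of Drèze & de la Vallée Poussin (1971). For a public good financed with money, Fujigaki & Sato (1981) gave a locally truthful procedure whose speed is the $(m-1)$st power of the surplus. Laffont & Maskin (1983) and Champsaur & Rochet (1983) characterized procedures of this kind. The exponent we find for dense problems with $m\le n$ is the counterpart of that power, and our lower bounds start from the same model.

Hagerty & Rogerson (1987) showed, under regularity conditions, that truthful, voluntary and budget-balanced trade between two parties amounts to posting a random price. Kuzmics & Steg (2017) treat deterministic provision of a public good. Theorem 1 is a result of this type for vector reports, with no distinguished money variable. Its use of mixed derivatives follows Laffont & Maskin (1980) and Barberà, Bogomolnaia & van der Stel (1998).

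The factor $\rho$ is the incentive ratio of Chen, Deng & Zhang (2011). Our partition condition is a strengthening of hypergraph partition-connectivity (Frank, Király & Kriesell, 2003).

### 3.2 The Problem with (Trusting) Reported Gradients

**An illustrative example.** Let $g_1=(1,0)$ and $g_2=(0,1)$, and suppose that the server accepts any vector as a report. The unit MGDA direction gives each client the gain $1/\sqrt2$.

If client 1 instead reports $(\cos\varphi,-\sin\varphi)$, its true gain becomes $\cos(\pi/4-\varphi/2)$. As $\varphi\uparrow\pi/2$, this tends to 1 and the gain of client 2 tends to 0. The false report has unit length, so normalizing reports does not help.

A remedy is to choose the direction before hearing the reports.

**Definition 3** (Veto rule). *For a measure $\nu$ on $\mathbb R^n$ with finite first moment, let*
$$A_\nu(g)=\int_{C(g)}\xi\,d\nu(\xi).$$
*The* Gaussian veto rule *takes $\nu$ to be standard Gaussian.*

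**Remark 1** (Veto rules are truthful). For a proposal $\xi$ that the other clients accept, an honest report earns $\max\{\langle g_i,\xi\rangle,0\}$. Any report earns either $\langle g_i,\xi\rangle$ or $0$. Integrating shows that $A_\nu$ is truthful and non-conflicting.

## 4 Truthful Aggregation with Variable Structure

### 4.1 Why Not Use a Cleverer Rule?

Veto rules look wasteful, since a random proposal rarely falls in a narrow cone. The first theorem shows that in two broad settings there is no alternative. Call $A$ *rotation-equivariant* if $A(Og_1,\dots,Og_m)=OA(g)$ for every orthogonal matrix $O$. MGDA has this property.

**Theorem 1.** *Let the structure be dense, with $m,n\ge2$, and let $A$ be a truthful non-conflicting aggregator.*

*(a) If $m>n$, there is a finite measure $\nu$ on the unit sphere such that $A=A_\nu$ almost everywhere.*

*(b) If $A$ is rotation-equivariant, then on all profiles without abstentions it equals a fixed nonnegative multiple of the Gaussian veto rule.*

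No smoothness of $A$ and no symmetry among the clients is assumed. The proof is in Appendix A.1.

### 4.2 The Loop Width of a Structure

An objective *straddles* a partition of a set of variables if it depends on at least two of its blocks.

**Definition 4** (Loop width). *A nonempty set $V\subseteq[n]$ is* unsplittable *if every partition of $V$ into $p\ge2$ blocks is straddled by at least $p$ objectives. The* loop width *$h$ is the largest size of an unsplittable set.*

**Proposition 1.** *The variables of a loop form an unsplittable set, and every unsplittable set lies in one block of the refined partition. In particular, $h=1$ exactly when there is no loop. A dense structure has $h=\min\{m,n\}$.*

*Proof.* If the variables of a loop are split into $p\ge2$ blocks, a walk around the loop changes blocks at least $p$ times, each time through a different objective.

Suppose that an unsplittable set meets $p\ge2$ refined blocks. These blocks and their $r\ge p$ straddling objectives span a graph with $p+r$ vertices and at least $2r\ge p+r$ edges. That graph contains a loop, which contradicts the definition of the refined partition.

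In a dense structure, all $m$ objectives straddle every partition with at least two blocks. ∎

### 4.3 Algorithm and Analysis

---

**Algorithm 1: Veto Descent**

**Input:** initial point $w^0$, step size $\eta$.

For $t=0,1,2,\dots$:

1. Draw $v$ uniformly from $[n]$, and a uniformly random list of distinct variables $j_1,\dots,j_v$.
2. Draw $U_2,\dots,U_v$ independently and uniformly from $[0,1]$.
3. Set $\xi_{j_l}=\pm U_2\cdots U_l/\sqrt n$ with independent fair signs, where the empty product is 1. Set the other coordinates to zero.
4. If $f_i(w^t-\eta\xi)\le f_i(w^t)$ for every participant, set $w^{t+1}=w^t-\eta\xi$. Otherwise set $w^{t+1}=w^t$.

---

Let $\nu_*$ be the law of $\xi$. It does not depend on the sets $N_i$, yet its veto rule has the best exponent for each choice of them.

**Theorem 2.** *For every dependency structure there are $c,K>0$ such that, for all $0<\varepsilon\le1$:*

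*(a) the truthful non-conflicting aggregator $A_{\nu_*}$ satisfies $\Phi_{A_{\nu_*}}(\varepsilon)\ge c\,\varepsilon^h$;*

*(b) every truthful non-conflicting aggregator satisfies $\Phi_A(\varepsilon)\le K\varepsilon^h$.*

Thus a truthful rule can match the order of MGDA's progress exactly when refined partitioning merges nothing. The proof is in Appendix A.2.

To count rounds, fix a nonempty set of participants. Call a problem *admissible* if each participating $f_i$ is 1-Lipschitz, has a 1-Lipschitz gradient, and satisfies $f_i(w^0)-\inf f_i\le2$. Call $w$ *$\varepsilon$-stationary* if the convex hull of the participants' gradients at $w$ contains a vector of norm below $\varepsilon$.

An *$\eta$-local descent method* may use memory and randomness. In each round it evaluates objectives and gradients only within distance $\eta$ of its iterate, moves by at most $\eta$, and increases no participating objective.

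Such a method is *truthful on linear objectives* if, for every $T\ge1$, running it on $f_i=\langle g_i,\cdot\rangle$ defines a truthful aggregator $g\mapsto\mathbb E[w^0-w^T]/(T\eta)$. Algorithm 1 has both properties, with aggregator $A_{\nu_*}$.

**Corollary 1.** *Let $0<\varepsilon\le1$ and $0<\eta\le\varepsilon/(2n)$.*

*(a) On every admissible problem, Algorithm 1 reaches an $\varepsilon$-stationary point in at most $K/(\eta\varepsilon^h)$ rounds in expectation.*

*(b) Take any $\eta$-local descent method that is truthful on linear objectives, and any $1\le T\le c/(\eta\varepsilon^h)$. For some set of participants and some admissible convex problem, with probability at least $1/2$ none of $w^0,\dots,w^T$ is $\varepsilon$-stationary.*

At $\eta=\varepsilon/(2n)$ the complexity in this class is therefore $\Theta(\varepsilon^{-(h+1)})$. Unit MGDA steps of the same length need $O(\varepsilon^{-2})$ rounds. The proof is in Appendix A.3.

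One might hope that tolerating some manipulation removes the cost. For dense problems, a bounded incentive ratio leaves the exponent proportional to $h$.

**Theorem 3.** *Let the structure be dense with $h=\min\{m,n\}\ge2$. Let $0<\beta\le1$ and $\rho=e^{\beta-1}/\beta$.*

*(a) If a non-conflicting $\rho$-truthful aggregator has $\Phi_A(\varepsilon)=\Omega(\varepsilon^\alpha)$ as $\varepsilon\to0$, then $\alpha\ge\beta h$.*

*(b) Let $\xi$ be standard Gaussian and $P=\Pr(\xi\in C(g))$. The aggregator*
$$A^\beta(g)=n^{-1/2}P^{\beta}\,\mathbb E[\xi\mid\xi\in C(g)],$$
*taken to be zero when $P=0$, is non-conflicting and $\rho$-truthful. It satisfies $\Phi_{A^\beta}(\varepsilon)\ge c\,\varepsilon^{\beta h+1-\beta}$.*

Every $\rho\ge1$ corresponds to exactly one $\beta$. The proof is in Appendix A.4.

## 5 Examples

### 5.1 Independent Objectives

Let $g_i=e_i$ for $i=1,\dots,m$, as in the separable example of [RP]. The Gaussian veto rule gives each client $2^{1-m}/\sqrt{2\pi}$. On identical nonzero reports its norm is $1/\sqrt{2\pi}$.

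By Theorem 1(b), every truthful, non-conflicting, rotation-equivariant aggregator on dense reports therefore gives each client at most $2^{1-m}$. With the structure $N_i=\{i\}$, the partitioned rule $d_i=\operatorname{sign}(g_{ii})/\sqrt m$ is truthful and gives each client $1/\sqrt m$. Using the structure gains an exponential factor.

### 5.2 Chains and Personalized Federated Learning

The chain with $N_i=\{i,i+1\}$ for $i<m$ and $N_m=\{m\}$ has $h=1$. Adding variable 1 to $N_m$ closes a loop and gives $h=m$. A single dependency changes the complexity in Corollary 1 from $\varepsilon^{-2}$ to $\varepsilon^{-(m+1)}$.

Next, let all clients share $D\ge1$ variables and own some private ones. Separating a private variable from other variables gives a partition straddled by at most one objective. Hence $h=\min\{m,D\}$, however many private variables there are.

## 6 Conclusions and Discussion

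We have determined the optimal order of progress of truthful common descent for every dependency structure. The loops that force merging in RP-MGDA are exactly what makes truthfulness costly. For dense problems, veto rules are unavoidable in the two settings of Theorem 1, and a rescaled Gaussian veto rule gives nearly the best compromise between progress and manipulability.

Our incentives are first-order. On nonlinear objectives, an honest vote in Algorithm 1 is optimal for the current round but need not be optimal over the whole run. The constants may be exponential in the size of the structure. We have not classified non-equivariant rules for $m\le n$, nor found the trade-off of Theorem 3 for sparse structures.

# A Appendix

## A.1 Proof of Theorem 1

We assume $m\ge n$ until the end of Step 5.

**Step 1: coordinates.** Fix a unit vector $e$, identify $\mathbb R^n$ with $e^\perp\times\mathbb R$, and write $g_i=(a_i,\theta_i)$. Let $a$ be the matrix with rows $a_i$.

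Let $\mathcal A$ be the open set of matrices whose rows positively span $e^\perp$. Equivalently, $a$ has rank $n-1$ and $a^\top\lambda=0$ for some $\lambda>0$. Choose $\lambda=\lambda(a)$ continuously, by a partition of unity, and put
$$s=\langle\lambda,\theta\rangle,\qquad\Omega_e=\{g:a\in\mathcal A,\ s>0\}.$$

We have $\sum_i\lambda_ig_i=se$. Hence on $\Omega_e$ every nonzero vector of $C(g)$ has positive last coordinate, and $C(g)$ is the cone over the polytope
$$\Pi(a,\theta)=\{z:az+\theta\ge0\}.$$
The same identity shows that all gains vanish when $s=0$.

On $\mathcal A\times\mathbb R^m$ define $(y,q)=A\,\mathbf 1_{\{s>0\}}$ and $v_i=u_i\mathbf 1_{\{s>0\}}=\langle a_i,y\rangle+\theta_iq$. Since $u_i=0$ at $s=0$, the envelope property shows that $v_i$ is locally Lipschitz in $g_i$, with gradient $(y,q)$ almost everywhere. As distributions, therefore,
$$\partial_{\theta_i}v_i=q,\qquad\nabla_{a_i}q=\partial_{\theta_i}y.\tag{1}$$
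The first identity also holds for each fixed $a$.

**Step 2: a measure for each $a$.** Fix $a$ and let $\mathcal D=\partial_{\theta_1}\cdots\partial_{\theta_m}$. Whenever $a^\top\mu=0$, we have $\sum_i\mu_iv_i=\langle\mu,\theta\rangle q$. Apply $\mathcal D$ to this identity. By (1) and the product rule, the terms $\mu_i\prod_{l\ne i}\partial_{\theta_l}q$ cancel, leaving
$$\langle\mu,\theta\rangle\,\mathcal Dq=0.$$

A distribution annihilated by all linear forms that vanish on a subspace is the image of a distribution on that subspace. Thus $\mathcal Dq$ is the image of a distribution $\nu_a$ on $e^\perp$ under $z\mapsto-az$.

The function $q$ is supported in $\{\langle\lambda,\theta\rangle\ge0\}$, with $\lambda>0$. Addition is therefore a proper map on the product of its support with the nonnegative orthant. Convolution with the indicator $H$ of that orthant is legitimate, and $q=q*\mathcal DH=\mathcal Dq*H$.

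We next show that $\nu_a\ge0$. Let $\pi=-(a^\top a)^{-1}a^\top$, and let $\theta^\perp$ be the projection of $\theta$ onto $\ker a^\top$. Take a test function $\chi\ge0$ with $\chi(0)>0$ and $\int_{\sigma\ge0}\chi(\sigma^\perp)\,d\sigma=1$. Only a bounded set of $\sigma\ge0$ contributes, because $\langle\lambda,\sigma\rangle=\langle\lambda,\sigma^\perp\rangle$.

For a test function $f$ on $e^\perp$, as $t\downarrow0$,
$$t^{-m}\!\int q(\theta)f(\pi\theta)\chi(\theta^\perp/t)\,d\theta
=\Big\langle\nu_a,\int_{\sigma\ge0}f(\cdot+t\pi\sigma)\chi(\sigma^\perp)\,d\sigma\Big\rangle
\longrightarrow\langle\nu_a,f\rangle.\tag{2}$$
Since $q\ge0$, the distribution $\nu_a$ is a locally finite nonnegative measure.

Now $q=\mathcal Dq*H$ says that $q=\nu_a(\Pi)$ for almost every $\theta$. Integration in $\theta_i$ gives $v_i=\int_\Pi(\langle a_i,z\rangle+\theta_i)\,d\nu_a$. As the $a_i$ span $e^\perp$, it follows that
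$$(y,q)=\int_{\Pi(a,\theta)}(z,1)\,d\nu_a(z)\quad\text{for almost every }\theta.\tag{3}$$

**Step 3: the measure is locally independent of $a$.** Apply $\mathcal D$ to the second identity in (1) and use (3). For every test function $\phi$ on $\mathcal A\times\mathbb R^m$,
$$\iint\big(\nabla_{a_i}\phi-z\,\partial_{\theta_i}\phi\big)(a,-az)\,d\nu_a(z)\,da=0.$$
The integrand is the total derivative of $\phi(a,-az)$ with respect to $a_i$.

Choose $\phi=\zeta(a)f(\pi\theta)\chi_0(\theta^\perp)$, where $\zeta$ and $\chi_0$ are test functions on $\mathcal A$ and $\mathbb R^m$ with $\chi_0(0)=1$. Then $\phi(a,-az)=\zeta(a)f(z)$, so
$$\int\nabla_{a_i}\zeta(a)\,\langle\nu_a,f\rangle\,da=0\quad\text{for all }i.$$

The function $a\mapsto\langle\nu_a,f\rangle$ is Borel and locally bounded, since it equals $(-1)^m\int q\,\mathcal D[f(\pi\theta)\chi_0(\theta^\perp)]\,d\theta$. It is therefore almost everywhere constant on each component of $\mathcal A$. Using a countable dense family of functions $f$, the same holds for $\nu_a$.

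**Step 4: gluing.** Positive rescaling of rows joins any $a\in\mathcal A$ to a matrix whose rows sum to zero. Such matrices correspond to the full-rank $(m-1)\times(n-1)$ matrices. So $\mathcal A$ is connected if $m>n$, and has at most two components if $m=n$.

When $m=n$, the reports are linearly independent on $\Omega_e$, and the sign of $\det g$ is constant over each component of $\mathcal A$. A reflection of $e^\perp$ shows that both signs occur. Define a *class* to be the set of all profiles if $m>n$, and the set of profiles with a given determinant sign if $m=n$.

Fix a class. Transfer its measure from Step 3 to the open hemisphere around $e$ by $z\mapsto(z,1)/\|(z,1)\|$, with weight $\|(z,1)\|$. This gives a locally finite measure $\nu^e$ such that $A=A_{\nu^e}$ almost everywhere on the part of $\Omega_e$ in the class.

In (2), only polytopes within distance $O(t)$ of the support of $f$ contribute. Indeed, for $z\in\Pi$ the vector $\sigma=az+\theta\ge0$ has $\sigma^\perp=O(t)$. Hence $\sigma=O(t)$ and $z=\pi\theta+O(t)$. Nonempty polytopes without interior occur only for a null set of $\theta$. Thus (2) recovers a measure locally from the values of its veto rule on almost all small cones with interior.

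If such a cone, apart from the origin, lies in the open half-space around $e'$, its profile belongs to $\Omega_{e'}$. Consequently $\nu^e$ and $\nu^{e'}$ agree where their hemispheres overlap. They glue to a measure $\nu$ on the sphere, which is finite by compactness. The same recovery formula shows that $\nu$ is unique for the class.

Almost every profile spans $\mathbb R^n$, so its cone is pointed. If the cone is $\{0\}$, both $A$ and $A_\nu$ vanish. Almost every other profile lies in $\Omega_e$ for some $e$ in a fixed countable dense set. Hence $A=A_\nu$ almost everywhere on the class. This proves (a).

**Step 5: equivariance.** By uniqueness, the measure of each class is invariant under $SO(n)$ and hence uniform. When $m=n$, a reflection shows that the two measures are equal. So $A$ agrees almost everywhere with a nonnegative multiple $A_0$ of the Gaussian veto rule. Note that $A_0$ is continuous on profiles without abstentions.

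Fix nonzero reports $g_{-i}$ such that $A=A_0$ for almost every $g_i$. The two convex gain functions then agree for every $g_i$. They are differentiable at $g_i\ne0$, because $A_0$ is a continuous selection of subgradients there. By the envelope property, $A=A_0$ for every $g_i\ne0$. Applying this with Fubini's theorem for $i=1,\dots,m$ in turn removes the exceptional set.

Finally, let $m<n$ and fix an $m$-dimensional subspace $W$. If all reports lie in $W$, reflection in $W$ shows that $A(g)\in W$. The case already proved applies to this restriction of $A$. The Gaussian veto rule of $\mathbb R^n$ restricts to that of $W$, and every profile can be rotated into $W$. This proves (b). ∎

## A.2 Proof of Theorem 2

We first relate unsplittable sets to sparse non-conflicting directions.

**Lemma 1.** *Let $G$ be a matrix whose $i$th row is supported in $N_i$. Among the nonzero vectors $x\ge0$ with $Gx\ge0$, any one with inclusion-minimal support has unsplittable support.*

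*Proof.* Suppose that the support has a partition into $p\ge2$ blocks with at most $p-1$ straddling rows. Let $x^1,\dots,x^p$ be the restrictions of $x$ to the blocks. Let $S$ be the matrix with entries $(Gx^l)_i$, where $i$ ranges over the straddling rows.

There is a nonconstant $\tau\in\mathbb R^p$ with $S\tau\le0$ and $\max_l\tau_l=1$. If $\ker S$ contains a nonconstant vector, take a multiple of it. Otherwise $\ker S$ consists of the constant vectors and $S$ is onto. In that case solve $S\tau=-\mathbf 1$ and add a constant vector.

The vector $\sum_l(1-\tau_l)x^l$ is nonnegative and nonzero, and it has smaller support. Straddling rows have not decreased, and every other row has been multiplied by a nonnegative number. This contradicts minimality. ∎

**Lemma 2.** *Suppose $\|g_i\|\le1$ for all $i$ and $\gamma(g)\ge\varepsilon$. With probability at least $c\varepsilon^{h-1}$, the proposal of Algorithm 1 has $j_1\in N_i$ for some participant $i$ and satisfies*
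$$\langle g_i,\xi\rangle\ge\frac{\varepsilon}{2\sqrt n}\max_{j\in N_i}|\xi_j|\quad\text{for every participant }i.\tag{4}$$

*Proof.* Let $d$ be the unit MGDA direction. The proposal law is invariant under changes of coordinate signs, so assume $d\ge0$. Put $\kappa=\varepsilon/\sqrt n$. Let $G_{ij}=g_{ij}-\kappa$ when $i$ participates and $j\in N_i$, and $G_{ij}=0$ otherwise. Then $Gd\ge0$.

Lemma 1 gives a nonzero $x\ge0$ with $Gx\ge0$, supported on $v\le h$ coordinates within the support of $d$. Each of these coordinates belongs to some participant. List them so that $x_{j_1}\ge\dots\ge x_{j_v}$, and put $r_l=x_{j_l}/x_{j_{l-1}}\in(0,1]$ for $l\ge2$.

For a participant $i$ that depends on a listed variable, let $j_k$ be the first such variable. Then
$$F_i(r):=\sum_{l\ge k}g_{ij_l}\,r_{k+1}\cdots r_l=\frac{\langle g_i,x\rangle}{x_{j_k}}\ge\kappa.$$
On $[0,1]^{v-1}$, the polynomial $F_i$ is $n^2$-Lipschitz for the maximum norm.

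With probability at least
$$\frac{1}{n(2n)^{v}}\Big(\frac{\kappa}{2n^2}\Big)^{v-1}\ge c\varepsilon^{h-1},$$
the algorithm draws this list with positive signs and $|U_l-r_l|\le\kappa/(2n^2)$ for all $l$. On that event $\langle g_i,\xi\rangle=\xi_{j_k}F_i(U)\ge\kappa\xi_{j_k}/2$, which is (4). For the other participants, both sides of (4) vanish. ∎

*Proof of Theorem 2(a).* A proposal as in Lemma 2 is accepted and gives some participant at least $\varepsilon/(2n)$. All accepted proposals give nonnegative gains. ∎

For the converse, we build a narrow cone on an unsplittable set.

**Lemma 3.** *Let $V$ be unsplittable with $|V|=h\ge2$, and let $I=\{i:|N_i\cap V|\ge2\}$. There are nonzero vectors $a_i\in\mathbb R^{N_i\cap V}$, $i\in I$, that sum to zero and span $\mathbf 1^\perp\subset\mathbb R^V$.*

*Proof.* We use the defect form of Rado's theorem. For finitely many nonempty finite sets of vectors $E_i$, $i\in I'$, the largest rank of a selection of one vector from each set is
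$$\min_{J\subseteq I'}\Big(\operatorname{rank}\bigcup_{i\in J}E_i+|I'\setminus J|\Big).$$

Take $E_i=\{e_j-e_{j'}:j\ne j'\in N_i\cap V\}$ and $I'=I\setminus\{i_0\}$. If the objectives in $J$ connect $V$ into $p$ components, the rank term is $h-p$. No member of $J$ straddles these components, so $|I'\setminus J|\ge p-1$. Hence some selection omitting $i_0$ spans $\mathbf 1^\perp$.

Spanning is a Zariski-open condition. A generic choice of $a_i\in\operatorname{span}E_i$ therefore consists of nonzero vectors and still spans after any one is removed. Each vector then occurs in some linear dependency, so a generic dependency has no zero coefficient. Absorb its coefficients into the $a_i$. ∎

*Proof of Theorem 2(b).* Since $\Phi_A(\varepsilon)\le\varepsilon$, we may assume that $h\ge2$ and that $\varepsilon$ is small.

**The family of reports.** Take $V,I,a_i$ from Lemma 3, scaled so that $\|a_i\|\le1/2$, and let $M=|I|$. Choose $j(i)\in N_i\cap V$ and set
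$$g_i=a_i+\theta_ie_{j(i)},\qquad\theta\in[-b,b]^I.$$
The other clients abstain. Fix $o\in V$, and fix $B\subset I$ indexing a basis of $\mathbf 1^\perp$ among the $a_i$.

For small $b$, the vectors $e_o$ and $(g_i)_{i\in B}$ form a basis of $\mathbb R^V$. Define smooth functions $x(\theta),\lambda(\theta),s(\theta)$ by
$$\langle g_i,x\rangle=0\ \ (i\in B),\qquad x_o=1,\qquad\sum_{i\in I}\lambda_ig_i=se_o,\qquad\lambda_i=1\ \ (i\notin B).$$
At $\theta=0$ we have $x=\mathbf 1$, $\lambda=\mathbf 1$ and $s=0$. Shrink $b$ so that $0<\|g_i\|\le1$ and all $x_j,\lambda_i\in[1/2,2]$. Differentiating the third equation and pairing with $x$ gives
$$\partial_is=\lambda_ix_{j(i)}\in[1/4,4].\tag{5}$$

Let $d$ be the restriction of $A(g)$ to $V$, and let $q=d_o$. Then $\sum_i\lambda_iu_i=sq$. Wherever $s>0$, it follows that
$$q\ge0,\qquad\sum_iu_i\le2sq,\qquad\|d-qx\|\le Ksq.\tag{6}$$
The last bound holds because $d-qx$ has inner product $0$ with $e_o$ and inner product $u_i$ with $g_i$ for $i\in B$.

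**Integrating the incentives.** Let $b'=b/(32M)$ and $Q=[-b',b]^I$. By (5), on each upper face $\theta_i=b$ we have $s\ge b/4-4Mb'>b'$.

Let $\psi\ge0$ be Lipschitz with compact support in $(0,b']$, and put $\omega_i=\psi(s)/x_{j(i)}$. The envelope property gives $\partial_iu_i=d_{j(i)}$ almost everywhere. Integrate by parts in $\theta_i$. The upper boundary term vanishes and the lower one is nonpositive, so
$$\int_Q\omega_i\,d_{j(i)}\,d\theta\le-\int_Qu_i\,\partial_i\omega_i\,d\theta.$$

By (5), $\partial_i\omega_i=\lambda_i\psi'(s)+O(\psi(s))$. Summing over $i$ and using (6), we find a constant $K_1$ such that
$$\int_Qq\,\big[M\psi(s)+s\psi'(s)-K_1s\psi(s)\big]\,d\theta\le0.$$

Take $\psi(s)=s^{-M}e^{K_1s}\chi(s)$. The bracket becomes $s^{1-M}e^{K_1s}\chi'(s)$. For $0<t\le b'/4$, let $\chi$ rise linearly from 0 to 1 on $[t,2t]$, equal 1 on $[2t,b'/2]$, and fall linearly to 0 on $[b'/2,b']$. Since $q\le1$, the falling part has bounded absolute contribution. Therefore
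$$\int_{Q\cap\{t\le s\le2t\}}q\,d\theta\le Kt^M.\tag{7}$$

**Finding a bad profile.** Put $k=M-h+1=|I\setminus B|\ge1$, and note that $x$ depends only on $\theta_B$. Let $\Theta_t$ consist of the $\theta$ with
$$\theta_B\in[-b'',b'']^B,\qquad\langle g_i,x\rangle\in[t/k,2t/k]\quad(i\in I\setminus B).$$
For a small fixed $b''$ and all small $t$, this set lies in $Q$ and has volume at least $ct^k$. On it, $s=\sum_{i\in I\setminus B}\langle g_i,x\rangle\in[t,2t]$.

Let $y$ solve $y_o=0$ and $\langle g_i,y\rangle=1$ for $i\in B$. It is bounded. For a small constant $c'$, the bounded vector $x+c'ty$ has inner product at least $ct$ with every $g_i$, $i\in I$. Thus $\gamma(g)\ge c_1t$ on $\Theta_t$, for some constant $c_1>0$.

By (6) and (7), the average total gain over $\Theta_t$ is at most $Kt^{1+M-k}=Kt^h$. Taking $t=\varepsilon/c_1$ completes the proof. ∎

## A.3 Proof of Corollary 1

*(a)* Suppose that the current point is not $\varepsilon$-stationary and that the event of Lemma 2 occurs. Put $z_i=\max_{j\in N_i}|\xi_j|$. Then $\sum_{j\in N_i}\xi_j^2\le\sqrt n\,z_i$, so each participating objective decreases by at least
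$$\eta\frac{\varepsilon z_i}{2\sqrt n}-\frac{\eta^2\sqrt n\,z_i}{2}\ge\frac{\eta\varepsilon z_i}{4\sqrt n}.$$
The proposal is accepted, and $z_i=1/\sqrt n$ for some participant.

The expected total decrease in each round before stationarity is thus at least $c\eta\varepsilon^h$. The total decrease over the run is at most $2m$. Summing over the rounds gives (a).

*(b)* Take $w^0=0$. The aggregator $\mathbb E[-w^T]/(T\eta)$ is truthful and non-conflicting. Theorem 2(b) gives a profile with $\|g_i\|\le1$ and $\gamma(g)\ge\varepsilon$ on which the expected total decrease is at most $2KT\eta\varepsilon^h$. For a suitable $c$, this is at most $1/4$.

By Markov's inequality and monotonicity, with probability at least $1/2$ we have $\langle g_i,w^t\rangle\ge-1/2$ for all $i$ and all $t\le T$. Every query $w$ then satisfies $\langle g_i,w\rangle\ge-1$.

Replace each participating objective by $\phi(\langle g_i,w\rangle)$, where $\phi(0)=0$ and $\phi'(z)=\min\{1,\max\{z+2,0\}\}$. This problem is convex and admissible, and $\phi(z)=z$ for $z\ge-1$. On the event above the two runs coincide, so the gradients at every iterate are the $g_i$. ∎

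## A.4 Proof of Theorem 3

*(a)* Necessarily $\alpha\ge1$, and we may assume $\alpha<h$. Choose a unit vector $e$ and vectors $a_1,\dots,a_h\in e^\perp$ of norm at most $1/2$, with sum zero and rank $h-1$. Let $g_i=a_i+\theta_ie$ for $i\le h$, and let the other clients abstain.

Put $b=1/(2h)$. For $0<s\le b$, define
$$\Sigma_s=\Big\{\theta:\theta_i\ge-b,\ \sum_i\theta_i=s\Big\},\qquad W(s)=\int_{\Sigma_s}\sum_iu_i,$$
using $(h-1)$-dimensional measure. All these reports have norm at most one. With $q=\langle e,A(g)\rangle$, we have $\sum_iu_i=sq$.

On $\Sigma_s$, the equations $\langle a_i,z\rangle+\theta_i=s/h$ have a uniformly bounded solution $z\in e^\perp$. The direction $e+z$ shows that $\gamma(g)\ge cs$. Hence $W(s)=\Omega(s^\alpha)$.

Fix $r>1$ and $s\le b/r$, and put $\delta=(r-1)s$. A client of type $\theta_i+\delta$ may report $\theta_i$, so
$$\rho\,u_i(\theta_i+\delta,\theta_{-i})\ge u_i(\theta)+\delta q(\theta).$$
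Each of these $h$ shifts maps $\Sigma_s$ isometrically into $\Sigma_{rs}$, and gains are nonnegative. Integrating and summing gives
$$\rho\,W(rs)\ge\big(1+h(r-1)\big)W(s).$$

Iterate along $s=br^{-l}$ and let $l\to\infty$. Since $W(b)$ is finite, we obtain $\rho\ge(1+h(r-1))/r^\alpha$. The choice $r=1+1/\alpha-1/h$ yields
$$\rho\ge\frac h\alpha\,e^{\alpha/h-1}.$$
The function $\beta\mapsto e^{\beta-1}/\beta$ is strictly decreasing on $(0,1]$, so $\alpha/h\ge\beta$.

*(b)* Write $C=C(g)$. The event $\xi\in C$ is independent of $\|\xi\|$, so $\|A^\beta\|\le1$. Convexity of $C$ shows that $A^\beta$ is non-conflicting.

For the incentive bound, take $g_i\ne0$ and put $Z=\langle g_i,\xi\rangle$. Let $C'$ be the cone after a false report, and $P'$ its probability. Since $Z<0$ on $C'\setminus C$,
$$\mathbb E[Z\mathbf 1_{C'}]\le\mathbb E[Z\mathbf 1_{C\cap C'}].$$
If $C\cap C'$ is null, the lie earns at most zero. Otherwise put $t=\Pr(C'\mid C)$ and $\mu=\mathbb E[Z\mid C]>0$.

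Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $F(z)=\mathbb E[(Z-z)_+\mid C]$ is log-concave. As $F(z)=\mu-z$ for $z\le0$, it follows that $F(z)\le\mu e^{-z/\mu}$. Taking $z=\mu\ln(1/t)$ gives
$$\mathbb E[Z\mathbf 1_{C'}\mid C]\le zt+F(z)\le\mu t\big(1+\ln(1/t)\big).$$

Because $P'\ge tP$ and $\beta\le1$, the gain from lying is at most
$$n^{-1/2}(tP)^{\beta-1}P\mu t\big(1+\ln(1/t)\big)=u_i(g)\,t^\beta\big(1+\ln(1/t)\big).$$
The last factor $t^\beta(1+\ln(1/t))$ is largest at $\ln(1/t)=1/\beta-1$, where it equals $e^{\beta-1}/\beta$.

For progress, suppose $\|g_i\|\le1$ and $\gamma(g)\ge\varepsilon$, and let $d$ be the unit MGDA direction. The reports span a space of dimension at most $h$. Within that space, $C$ contains the spherical cap of radius $\varepsilon$ around $d$. Thus $P\ge c\varepsilon^{h-1}$.

For each participant, $Z\ge\varepsilon$ on $C+d\subseteq C$. Moreover,
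$$\Pr(\xi\in C+d)=\mathbb E\big[\mathbf 1_Ce^{-\langle d,\xi\rangle-1/2}\big]\ge P\,\mathbb E\,e^{-\|\xi\|-1/2}.$$
Hence $\mu\ge c\varepsilon$, and $u_i=n^{-1/2}P^\beta\mu\ge c\,\varepsilon^{\beta h+1-\beta}$. ∎
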